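# Condensation of least-norm ReLU integral representations on bounded domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least-norm outer weights of an infinitely wide shallow ReLU network fitted on a bounded convex domain in $\mathbb R^d$, $d\ge2$. For a Baire-typical target among those with integrable weights, the least $L_1$-norm is not attained. The optimal weight is a unique measure of Hausdorff dimension exactly one, and its directions lie in a set of dimension zero. With weight decay, the optimal weight is unique for every target, and its support is nowhere dense unless the target is microlocally analytic somewhere. For a Gaussian target of smoothness $s$, the support almost surely has box dimension at most $\max\{0,s+(d-3)/2\}$.

## 1. Introduction

A shallow network can be viewed as a discretization of an integral over all neurons. We ask which neurons are used when the outer weights in this integral have the least possible norm.

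Petrosyan, Dereventsov and Webster [14] answered this question on the real line: an optimal weight is an explicit integrable function, built from the second derivative of the target. Their formula on $\mathbb R^d$ is also optimal, by [12]. In learning problems, however, the target is prescribed only where the data lie. We show that on a bounded domain the answer changes in every dimension $d\ge2$. The neurons form a $d$-dimensional sphere, but the optimal network typically uses only a one-dimensional set of them.

### 1.1 Motivation

The approach of [14] has two aims: to compute weights without training, and to interpret them. It leads to three questions.

- Is the optimal weight a function, which one could hope to compute and then discretize?
- Does $L_1$-minimization promote sparsity when the data form a continuum?
- Are the optimal directions stable features of the target?

The second question is related to *condensation*, the alignment of trained neurons along few directions; see, e.g., [19]. Our results show that a form of condensation is forced by the objective itself, independently of initialization and training.

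### 1.2 Integral representations on a bounded domain

Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is nonempty, bounded, open and convex. For $w=(a,b)\in\mathbb S^d$ put $\sigma_w(x)=\sigma(a\cdot x+b)$, where $\sigma(z)=\max\{z,0\}$. When $a\neq0$ we write
$$w=\frac{(\theta,-t)}{\omega(t)},\qquad \theta\in\mathbb S^{d-1},\quad t\in\mathbb R,\quad \omega(t)=\sqrt{1+t^2}.$$
The neuron $w$ has *direction* $\theta$ and hyperplane $H_w=\{x:\theta\cdot x=t\}$. Let $Z$ be the open set of neurons whose hyperplanes meet $\Omega$.

As in [12, 13], the affine part of the network is not penalized, so we identify functions on $\Omega$ that differ by an affine function. Then $\sigma_{-w}=\sigma_w$, and $\sigma_w=0$ for $w\notin Z$. Accordingly, a *weight* is an even finite signed measure $\mu$ carried by $Z$. Its norm $\|\mu\|$ is its total variation, and it represents
$$f_\mu(x)=\int_{\mathbb S^d}\sigma_w(x)\,d\mu(w).$$
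The targets with an integrable weight form the Banach space
$$\mathcal W(\Omega)=\{f_c:c\in L_1(\mathbb S^d)\},\qquad \|f\|_{\mathcal W}=\inf\{\|c\|_1:f_c=f\}.$$
We consider the least-norm problem and its penalized version,
$$\min\ \|\mu\|\quad\text{subject to}\quad f_\mu=f,\tag{$P_0$}$$
$$\min\ \tfrac12\|f-f_\mu\|_2^2+\lambda\|\mu\|,\qquad\lambda>0.\tag{$P_\lambda$}$$
Here $\|\cdot\|_2$ is the norm of $L_2(\Omega)$ modulo affine functions. By homogeneity, $(P_\lambda)$ is the infinite-width form of population risk minimization with weight decay.

### 1.3 Related work

On the whole space the target determines the even part of its weight. The least-norm problem then reduces to inverting a linear transform [12, 14, 16]. On a bounded domain there are many representations, as E and Wojtowytsch [7] illustrate with $\|x\|^2$.

For $n$ data points, some minimizer has at most $n$ neurons [13]; see also [2]. De Dios and Bruna [5] and Del Grande, Brune and Carioni [6] study the sparsity of all minimizers for finite data. These results rely on the finiteness of the sample. Pieper and Petrosyan [15] point out that the convex penalty can lose sparsity as the sample grows, and they obtain finite networks from a nonconvex penalty. We know of no earlier bound on the dimension of the optimal weights of the convex problem for a continuum of data.

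### 1.4 Our approach

We address three problems:

- (a) determine the dimension of the least-norm weight of a typical $f\in\mathcal W(\Omega)$;
- (b) find a condition on an individual target that forces condensation under weight decay;
- (c) bound the size of the set of active neurons in terms of the smoothness of the target.

For (a), we turn an almost optimal dual certificate into one that touches its constraint only along finitely many arcs. The oscillating correction is in the spirit of Aleksandrov's construction of inner functions [1], and the final category argument follows the pattern of Simon [17]. For (b), we combine the microlocal approach to Radon transforms of Boman and Quinto [4] with Kashiwara's watermelon theorem. For (c), we count degrees of freedom by Stein's identity, as Meyer and Woodroofe [11] do in shape-restricted regression, but one scale at a time.

## 2. Main results

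The dimension $\dim\mu$ of a nonzero measure is the least Hausdorff dimension of a Borel set carrying $|\mu|$. A nonzero integrable weight has dimension $d$.

**Theorem 1.** *There is a dense $G_\delta$ set $\mathcal G\subset\mathcal W(\Omega)$ such that for every $f\in\mathcal G$:*

1. *problem $(P_0)$ has a unique solution $\mu_f$, and $\|\mu_f\|=\|f\|_{\mathcal W}$;*
2. *there is a set of Hausdorff dimension zero in $\mathbb S^{d-1}$ that contains the direction of $|\mu_f|$-almost every neuron;*
3. *$\dim\mu_f=1$.*

*In particular, no integrable weight attains the least $L_1$-norm of $f$.*

Theorem 1 follows from two statements that hold for every target.

**Theorem 2.** *Let $f\in\mathcal W(\Omega)$.*

1. *If a weight $\mu$ represents $f$, then $|\mu|$ vanishes on every Borel set of zero one-dimensional Hausdorff measure.*
2. *Let $\Theta\subset\mathbb S^{d-1}$ be dense. Then $f$ is a limit in $\mathcal W(\Omega)$ of finite sums*
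$$f'(x)=\sum_j\int\gamma_j(t)\,\sigma(\theta_j\cdot x-t)\,dt,\qquad\theta_j\in\Theta,\quad\gamma_j\in C_c^\infty(\theta_j\cdot\Omega),\tag{1}$$
*for each of which the displayed representation is the unique solution of $(P_0)$.*

Since $\Theta$ is arbitrary, every neighborhood of a nonzero target contains smooth targets whose optimal networks have no direction in common. The optimal directions of such targets are therefore unstable.

Uniqueness transfers Theorem 1 to the usual estimators.

**Corollary 3.** *Let $f\in\mathcal G$. Let $\mu_n$ be either a solution of $(P_{\lambda_n})$, where $\lambda_n\to0$, or a least-norm weight that, together with an affine function, interpolates $f$ at the first $n$ points of a dense sequence in $\Omega$. Then $\mu_n\to\mu_f$ and $|\mu_n|\to|\mu_f|$ in the weak-$*$ topology.*

**Remark 4.** Let $\Omega$ be the unit ball and $S$ a symmetric matrix. Lemma 9 below, applied with cutoffs increasing to $1$, shows that $\int\theta^\top S\theta\,d\mu$ depends only on $f_\mu$.

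For $f=x^\top Ax$, take $S=\operatorname{sgn}A$. It follows that the spectral decomposition of $A$ gives an optimal weight, and that every optimal weight is carried by $\{|\theta^\top S\theta|=1\}$. Thus no indefinite quadratic form has an integrable optimal weight.

The choice $S=I$ shows that every nonnegative weight is optimal for the function it represents. Hence Theorem 1 cannot hold for all targets.

### 2.1 The penalized problem

For a function $u$ on $\mathbb R^d$ that defines a tempered distribution, put
$$T_Nu(x,\xi)=\int e^{iN(x-y)\cdot\xi-N\|x-y\|^2/2}\,u(y)\,dy.$$
A pair $(x_0,\xi_0)$ with $\xi_0\ne0$ lies outside the *analytic wave front set* $WF_A(u)$ if $T_Nu=O(e^{-cN})$ uniformly near that pair, for some $c>0$. The set $WF_A(u)$ is closed, conic and locally determined [9, 18]. We call $f$ *fully nonanalytic* if $WF_A(f)$ contains all of $\Omega\times(\mathbb R^d\setminus\{0\})$.

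**Theorem 5.** *For every $f\in L_2(\Omega)$ and $\lambda>0$, problem $(P_\lambda)$ has a unique solution $\mu_{f,\lambda}$. If $f$ is fully nonanalytic, then for every $\lambda>0$ the support of $\mu_{f,\lambda}$ is nowhere dense. In particular, $\mu_{f,\lambda}$ is never a nonzero continuous function.*

*Moreover, there is $h\in C^\infty(\mathbb R^d)$ such that, for every $f\in L_2(\Omega)$, the target $f+\alpha h$ is fully nonanalytic for all but countably many $\alpha\in\mathbb R$.*

Thus the conclusion holds after an arbitrarily small smooth perturbation of any target. For targets of finite smoothness we obtain a quantitative bound.

**Theorem 6.** *Let $s,\lambda>0$ and $f=f_0+W$. Here $f_0\in L_2(\Omega)$ is fixed, and $W$ is a centered Gaussian element of $L_2(\Omega)$ whose Cameron–Martin space contains $H^{s+d/2}(\Omega)$. Almost surely, the upper box dimension of the set of active neurons satisfies*
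$$\overline{\dim}_B\operatorname{supp}\mu_{f,\lambda}\le\max\Big\{0,\ s+\frac{d-3}{2}\Big\}.$$
*In particular, the support has Lebesgue measure zero if $s<(d+3)/2$.*

The Matérn field of smoothness $s$ satisfies the hypothesis.

**Remark 7.** The proofs use only that $\omega$ is even, positive and real analytic. They also apply with $\omega\equiv1$, which corresponds to leaving the biases unpenalized as in [12, 13, 16].

## 3. Conclusion

The integrable least-norm weights of [14] do not persist on bounded domains in dimension $d\ge2$. A typical target has integrable weights of nearly optimal norm, but its optimal weight is unique and one-dim2ensional, and no smaller dimension is possible. Weight decay also confines the active neurons to a thin set, even with a continuum of data.

Some questions remain. Theorem 1 concerns Baire category in the norm of $\mathcal W(\Omega)$ and makes no probabilistic claim. We have not shown that the support in Theorem 5 always has measure zero, or that the exponent in Theorem 6 is attained.

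## Appendix A. Proof of Theorem 2

Let $\mathcal D$ consist of the functions in $C_c^\infty(\Omega)$ that are orthogonal to all affine functions. For $\varphi\in\mathcal D$ define the *certificate*
$$g_\varphi(w)=\int\sigma_w\varphi\,dx.$$
It is smooth, even and compactly supported in $Z$. Writing $\mathcal R[\varphi](\theta,t)$ for the integral of $\varphi$ over $\{\theta\cdot x=t\}$, we have
$$\int f_\mu\varphi\,dx=\int g_\varphi\,d\mu,\qquad\partial_t^2(\omega g_\varphi)=\mathcal R[\varphi].\tag{2}$$

**Lemma 8.** *For $f\in\mathcal W(\Omega)$,*
$$\|f\|_{\mathcal W}=\min_{f_\mu=f}\|\mu\|=\sup\Big\{\int f\varphi:\varphi\in\mathcal D,\ \|g_\varphi\|_\infty\le1\Big\}.$$
*Every $F\in C^\infty(\mathbb R^d)$ belongs to $\mathcal W(\Omega)$, and $\|F\|_{\mathcal W}\le C\|F\|_{C^{d+3}(B)}$ for any fixed open ball $B\supset\overline\Omega$.*

*Proof.* By (2), the supremum is at most $\|\mu\|$ for every representing weight. Extend the functional $g_\varphi\mapsto\int f\varphi$ to $C_0(Z)$ by the Hahn–Banach theorem, and symmetrize. The resulting weight represents $f$ and attains the supremum. This proves the second equality.

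Next let $f=f_c=f_\mu$ with $c\in L_1$. An affine bijection $T$ satisfies $\sigma_w\circ T=\kappa_T(w)\sigma_{\Phi_T(w)}$, where $\Phi_T$ is a diffeomorphism of $\mathbb S^d$. As $T\to I$, we have $\kappa_T\to1$ and $\Phi_T\to\mathrm{id}$ smoothly. Put $\mu^T=(\Phi_T)_*(\kappa_T\mu)$, and define $c^T$ likewise. If $T\overline\Omega\subset\Omega$, both measures represent $f\circ T$.

By convexity, such maps $T$ form an open set with $I$ in its closure. Average over a probability density on this set, supported near $I$, to obtain $\bar\mu$ and $\bar c$. The measure $\bar\mu$ is absolutely continuous, because $T\mapsto\Phi_T(w)$ is a submersion for each $w\in Z$. Also $\|\bar\mu\|\le(1+o(1))\|\mu\|$ and $\|\bar c-c\|_1=o(1)$. The integrable function $\bar\mu+c-\bar c$ represents $f$, which gives the first equality.

For the last assertion, cut $F$ off inside $B$. Fourier inversion in polar coordinates gives $F(x)=\int G(\theta,\theta\cdot x)\,d\theta$ on $\Omega$, with $|\partial_t^2G|\le C\|F\|_{C^{d+3}(B)}$. For large $R$, the ridge function $G(\theta,\theta\cdot x)$ equals $\int_{-R}^R\partial_t^2G(\theta,t)\sigma(\theta\cdot x-t)\,dt$ on $\Omega$, modulo affine functions. ∎

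**Lemma 9.** *Let $\overline{B(z,\varrho)}\subset\Omega$ and $\tau=t-\theta\cdot z$. Let $Y$ be a polynomial of degree at most $n$. Let $p\in C_c^\infty(-\varrho,\varrho)$ satisfy $\int p(\tau)\tau^kd\tau=0$ for $0\le k\le n-3$. Then*
$$\omega^{-1}\big[Y(\theta)p(\tau)+Y(-\theta)p(-\tau)\big]$$
*is a certificate.*

*Proof.* We use Helgason's range and support theorems [8, Ch. I, §2]. Suppose that a smooth even function on $\mathbb S^{d-1}\times\mathbb R$ is supported in $|\tau|\le\varrho$, and that for each $k\ge0$ its $k$th moment in $\tau$ is the restriction of a homogeneous polynomial of degree $k$. Then it is the Radon transform of a smooth function supported in $\overline{B(z,\varrho)}$.

Apply this to the second $\tau$-derivative of the bracket. Its moments of order $0$ and $1$ vanish. For $k\ge2$, its $k$th moment is
$$k(k-1)\big(Y(\theta)+(-1)^kY(-\theta)\big)\int p(\tau)\tau^{k-2}d\tau.$$
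This vanishes for $k<n$. For $k\ge n$ it becomes homogeneous of degree $k$ after its terms are multiplied by powers of $\|\theta\|^2$.

The resulting $\varphi$ belongs to $\mathcal D$, since the first two moments vanish. Integrating (2) twice in $t$ identifies $g_\varphi$. ∎

**Lemma 10.** *Let $J$ be a compact interval, $m$ a positive continuous density on $J$, and $\mathcal F$ a finite-dimensional space of smooth functions on $J$. For $0<\varepsilon<1/10$ there is $p\in C_c^\infty(\operatorname{int}J)$, orthogonal to $\mathcal F$ in $L_2(J)$, such that $-2/\varepsilon\le p\le1$ and $p=1$ on an open set carrying at least the fraction $1-2\varepsilon$ of the mass of $m$.*

*Proof.* Choose a smooth $1$-periodic function $P$ of mean zero such that $-2/\varepsilon<P\le1$ and $P=1$ on an interval of length $1-\varepsilon$. Choose a nonzero smooth periodic $B\ge0$ supported in $\{P<0\}$. Let $\zeta\in C_c^\infty(\operatorname{int}J)$ take values in $[0,1]$ and equal $1$ on an interval carrying all but the fraction $\varepsilon/2$ of the mass. Set
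$$p(\tau)=\zeta(\tau)\big[P(M\tau)+B(M\tau)u(\tau)\big],\qquad u\in\mathcal F|_{\{\zeta>0\}}.$$
Orthogonality to $\mathcal F$ is a linear system for $u$. As $M\to\infty$, its matrix tends to the positive definite form $(\int_0^1B)\int\zeta uv$, and its right side tends to zero. Its solution therefore tends to zero uniformly. For large $M$, the function $p$ has all the required properties. ∎

**Proof of part 1.** Let $c$ be an integrable weight for $f$ and put $\nu=\mu-c$. By (2), $\nu$ annihilates all certificates.

Fix a ball as in Lemma 9 and a polynomial $Y$. Consider the image of $\omega^{-1}Y(\theta)\nu$ under the map $\tau$. Since $\nu$ is even, this image annihilates every test function on $(-\varrho,\varrho)$ with sufficiently many vanishing moments. Hence it has a polynomial density on that interval.

Let $A\subset(-\varrho,\varrho)$ be a Borel null set. The restriction of $\omega^{-1}\nu$ to $\{\tau\in A\}$ then annihilates all products $Y(\theta)p(\tau)$ with $p$ continuous. By the Stone–Weierstrass theorem, this restriction is zero.

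The locally Lipschitz map $\tau$ sends sets of zero one-dimensional Hausdorff measure to null sets. Countably many of the sets $\{|\tau|<\varrho\}$ cover $Z$. Thus $|\nu|$ vanishes on all the sets in question, and so does $|\mu|$. ∎

**Proof of part 2.** We may assume $\|f\|_{\mathcal W}=1$. Fix $0<\varepsilon<1/10$.

*Step 1: an almost optimal pair.* By Lemma 8, there is a certificate $g=g_\varphi$ with $\|g\|_\infty<1$ and $\int f\varphi>1-\varepsilon^3$.

Approximate a nearly optimal integrable weight by one in $C_c^\infty(Z)$. The function it represents has the form $\int G(\theta,\theta\cdot x)\,d\theta$ with $G$ smooth. Take Riemann sums in $\theta$ with pairwise nonparallel nodes from $\Theta$. They converge in $C^{d+3}(B)$, hence in $\mathcal W(\Omega)$, and the norms of their weights converge too. We obtain a sum $f_1$ of the form (1), with weight $\mu_1$, such that
$$\|f-f_1\|_{\mathcal W}<\varepsilon^3,\qquad\|\mu_1\|<1+\varepsilon^3.$$
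Consequently
$$\int(1-g\operatorname{sgn}\mu_1)\,d|\mu_1|<3\varepsilon^3.$$
The integrand is nonnegative, so it is less than $\varepsilon^2$ outside a set of mass $3\varepsilon$.

We can therefore choose finitely many compact arcs $S_i=\{\theta_i\}\times I_i$ and signs $s_i$ with the following properties. Directions may now repeat.

- The arcs $\pm S_i$ are pairwise disjoint and carry all but $4\varepsilon$ of $|\mu_1|$.
- On $S_i$, the density of $\mu_1$ is nonzero with sign $s_i$, and $0<1-s_ig<\varepsilon^2$.
- There are balls $\overline{B(z_i,\varrho_i)}\subset\Omega$ with $J_i:=I_i-\theta_i\cdot z_i\subset(-\varrho_i,\varrho_i)$.

*Step 2: the correction.* For the index $i$, use the coordinates $(\theta,\tau_i)$, where $\tau_i=t-\theta\cdot z_i$, and put $\Delta_i=\|\theta-\theta_i\|$. Define the positive smooth function $h_i=\omega(1-s_ig)$ and its linearization in $\theta$,
$$\ell_i(\theta,\tau_i)=h_i(\theta_i,\tau_i)+\nabla_\theta h_i(\theta_i,\tau_i)\cdot\theta,$$
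where the gradient is tangential. Then $\ell_i/h_i=1+O(\Delta_i^2)$ for $\tau_i\in J_i$.

Let $\mathcal N=\{\pm\theta_j\}$ be the set of nodes. For a large integer $n$, define
$$q_i(\theta)=\Big(\frac{1+\theta\cdot\theta_i}{2}\Big)^n\prod_{\theta'\in\mathcal N\setminus\{\theta_i\}}\Big(\frac{\theta\cdot\theta_i-\theta'\cdot\theta_i}{1-\theta'\cdot\theta_i}\Big)^2.$$
The first factor equals $(1-\Delta_i^2/4)^n$. The product equals $1+O(\Delta_i^2)$ near $\theta_i$, and it vanishes to at least second order at every other node.

Choose $p_i$ by Lemma 10 on $J_i$. For $m$ take the density of $|\mu_1|$. For $\mathcal F$ take the span of the coefficients of $\ell_i$, as a polynomial in $\theta$, multiplied by $\tau_i^k$ for $k\le\deg q_i+1$. Put
$$v_i=s_i\,\omega^{-1}q_i\,\ell_i\,p_i,\qquad g'(w)=g(w)+\sum_i\big(v_i(w)+v_i(-w)\big).$$
By Lemma 9, $g'$ is a certificate.

*Step 3: the contact set.* We claim that for large $n$,
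$$|g'|\le1,\qquad\{|g'|=1\}\subset\bigcup_i\pm S_i,\qquad g'=s_i\ \text{ on }S_i\cap\{p_i=1\}.\tag{3}$$
Although $p_i$ depends on $n$, the estimates below use only its support and the bounds $-2/\varepsilon\le p_i\le1$.

Fix a small $\eta>0$, independent of $n$, such that distinct nodes are more than $2\eta$ apart and the tubes $\pm U_i$ are pairwise disjoint, where
$$U_i=\{\Delta_i\le\eta,\ \tau_i\in J_i\}.$$
We also require $\ell_i>0$ and $1-s_ig<\varepsilon^2$ on $U_i$. Put $e_n=(1-\eta^2/4)^n$, so that $e_n\to0$.

Outside the tubes we have $|g'-g|\le Ce_n$. Hence $|g'|<1$ there for large $n$.

On $U_i$ put $b_i=q_i\ell_i/h_i$. For large $n$,
$$0\le b_i\le(1+C\Delta_i^2)e^{-n\Delta_i^2/4}\le1-\Delta_i^2,$$
and $b_i=1$ on $S_i$. The identity
$$1-s_i(g+v_i)=(1-s_ig)(1-p_ib_i)$$
therefore gives
$$(1-\|g\|_\infty)\Delta_i^2\le1-s_i(g+v_i)\le\varepsilon^2(1+2/\varepsilon)<\tfrac12.$$

It remains to bound the other terms of $g'$ on $U_i$. If $k\ne i$ and $\theta_k=\theta_i$, then $v_k(w)=0$, because $U_k\cap U_i=\emptyset$. Each remaining term contains some $q_k$ evaluated within distance $\Delta_i$ of a node other than $\theta_k$. Their sum is thus at most $Ce_n\Delta_i^2$ in absolute value. This proves (3) on $U_i$, and evenness gives it on $-U_i$.

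*Step 4: the new target.* Multiply $\mu_1$ by even smooth cutoffs along the arcs, with values in $[0,1]$ and supported where $p_i=1$. By Lemma 10, the resulting weight $\mu'$ can be chosen with $\|\mu_1-\mu'\|<7\varepsilon$. The target $f'=f_{\mu'}$ has the form (1), and Lemma 8 gives $\|f-f'\|_{\mathcal W}<8\varepsilon$.

If $\mu$ represents $f'$, then (2) and (3) yield
$$\|\mu\|\ge\int g'\,d\mu=\int g'\,d\mu'=\|\mu'\|.$$
Thus $\mu'$ is optimal, and every optimal $\mu$ is carried by the arcs.

For such a $\mu$, the difference $\mu-\mu'$ represents a sum $\sum_ju_j(\theta_j\cdot x)$ that is affine on $\Omega$. Here the directions are pairwise nonparallel, and $u_j''$ is a measure compactly supported in the interval $\theta_j\cdot\Omega$. Fix $j$. Differentiate twice along $\theta_j$ and, for each $k\ne j$, once along a vector orthogonal to $\theta_k$ but not to $\theta_j$. This shows that $u_j''$ is a polynomial on that interval. Having compact support there, it vanishes. Hence $\mu=\mu'$. ∎

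## Appendix B. Proof of Theorem 1 and Corollary 3

We begin with a compactness observation. Suppose that $f\in\mathcal W(\Omega)$ has a unique least-norm weight $\mu_f$, that $\limsup\|\mu_n\|\le\|f\|_{\mathcal W}$, and that all weak-$*$ limit points of $\mu_n$ on $\mathbb S^d$ represent $f$. By minimality, each limit point is carried by $Z$ and equals $\mu_f$. Each limit point of $|\mu_n|$ dominates $|\mu_f|$ and has no greater mass. Therefore
$$\mu_n\to\mu_f,\qquad|\mu_n|\to|\mu_f|.\tag{4}$$

Fix a metric that induces the weak-$*$ topology on bounded sets. Let $f'\ne0$ be one of the sums in Theorem 2(2), and let $k\ge1$. Cover its directions $\pm\theta_j$ by finitely many open caps with $\sum(\operatorname{diam})^{1/k}<2^{-k}$, and call their union $A$.

By (4), $f'$ has an open neighborhood in $\mathcal W(\Omega)\setminus\{0\}$ on which every solution $\mu$ of $(P_0)$ satisfies
$$\operatorname{dist}(\mu,\mu_{f'})<1/k,\qquad|\mu|(\{\theta\notin A\})<2^{-k}.$$
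Let $O_k$ be the union of these neighborhoods over all $f'$. It is open, and it is dense by Theorem 2(2). By Baire's theorem, $\mathcal G=\bigcap_kO_k$ is a dense $G_\delta$.

Let $f\in\mathcal G$. Any two solutions are within $2/k$ of each other for every $k$, so the solution is unique. Its norm is given by Lemma 8.

Let $A_k$ be the unions of caps associated with $f$. By the Borel–Cantelli lemma, $|\mu_f|$-almost every neuron has its direction in
$$\Theta_f=\bigcup_m\bigcap_{k\ge m}A_k.$$
The covers $A_k$ show that this set has Hausdorff dimension zero. Thus $\mu_f$ is carried by $\Theta_f\times\mathbb R$, which has dimension one. Since $\mu_f\neq0$, Theorem 2(1) gives $\dim\mu_f\ge1$. This proves Theorem 1.

In Corollary 3, comparison with $\mu_f$ gives $\|\mu_n\|\le\|f\|_{\mathcal W}$. In the penalized case it also gives $\|f-f_{\mu_n}\|_2^2\le2\lambda_n\|f\|_{\mathcal W}$. In the interpolation case the affine parts are bounded, being determined by the values at $d+1$ affinely independent sample points. In either case all limit points represent $f$, and (4) applies. ∎

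## Appendix C. Proof of Theorem 5

Identify $L_2(\Omega)$ modulo affine functions with the orthogonal complement $L$ of the affine functions. A solution of $(P_\lambda)$ exists by weak-$*$ compactness. By strict convexity, all solutions have the same residual $r=f-f_\mu\in L$. Extend $r$ by zero and put $g_r(w)=\int r\sigma_w$. The optimality conditions are
$$|g_r|\le\lambda,\qquad g_r\,d\mu=\lambda\,d|\mu|.\tag{5}$$
The function $g_r$ is continuous and vanishes off $Z$. Hence all solutions are supported in the compact set
$$E=\{|g_r|=\lambda\}\subset Z.$$

We use two classical results about a distribution $u$; see [9, Theorem 8.5.6 and §9.6] and [18].

- **(H)** *Microlocal Holmgren theorem.* If $u$ vanishes on an open ball whose boundary contains a point $x_0\in\operatorname{supp}u$, and $\xi$ is normal to the ball at $x_0$, then $(x_0,\xi)\in WF_A(u)$.
- **(K)** *Kashiwara's watermelon theorem.* Suppose that $\operatorname{supp}u\subset\{(x-x_0)\cdot n\le0\}$, where $n\neq0$. If $\xi\notin\mathbb Rn$ and $(x_0,\xi)\notin WF_A(u)$, then $(x_0,\xi+\beta n)\notin WF_A(u)$ for every $\beta\in\mathbb R$.

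The next lemma is a form of the analytic regularity of the Radon transform [4]. We prove the version that we need.

**Lemma 11.**

1. *Let $\mu$ be a weight with compact support in $Z$. If the hyperplane through $x_0$ with normal $\xi_0$ is not $H_w$ for any $w\in\operatorname{supp}\mu$, then $(x_0,\xi_0)\notin WF_A(f_\mu)$.*
2. *Let $u\in L_1(\mathbb R^d)$ have compact support. Suppose that $\mathcal R[u](\theta,t)=A(t)$ near $(\theta_0,t_0)$, where $A$ is real analytic. Then $(x_0,\theta_0)\notin WF_A(u)$ whenever $\theta_0\cdot x_0=t_0$.*

*Proof.* (1) Let $\xi^\perp$ be the component of $\xi$ orthogonal to $\theta$. The transform $T_N$ of $y\mapsto\sigma(\theta\cdot y-t)$ is
$$(2\pi/N)^{(d-1)/2}e^{-N\|\xi^\perp\|^2/2}\int e^{-iN(\xi\cdot\theta)z-Nz^2/2}\,\sigma(\theta\cdot x-t+z)\,dz.$$
By compactness there is $\eta>0$ such that, for $(x,\xi)$ near $(x_0,\xi_0)$ and $w\in\operatorname{supp}\mu$, either $\|\xi^\perp\|\ge\eta$ or $|\theta\cdot x-t|\ge\eta$.

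In the first case the expression is $O(e^{-cN})$. In the second, $\sigma(\theta\cdot x-t+z)$ agrees with an affine function for $|z|\le\eta$. Replacing it by that function costs $O(e^{-cN})$, and the transform of an affine function is $O(e^{-N\|\xi\|^2/2})$. These bounds are uniform in $w$, so we may integrate against $\mu$.

(2) In Fourier variables,
$$T_Nu(x,\xi)=(2\pi N)^{-d/2}\int\hat u(\zeta)\,e^{ix\cdot\zeta-\|\zeta-N\xi\|^2/(2N)}\,d\zeta.$$
Write $\zeta=\rho\theta$. For $\xi$ close to $\theta_0$, we may restrict $\theta$ to a fixed small cap around $\theta_0$ and let $\rho$ range over $\mathbb R$, with error $O(e^{-cN})$.

Insert $\hat u(\rho\theta)=\int\mathcal R[u](\theta,t)e^{-i\rho t}dt$ and perform the Gaussian integral in $\rho$. It remains to bound, uniformly in $\theta$,
$$\int\mathcal R[u](\theta,\theta\cdot x-z)\,Q_N(z)\,e^{iN(\xi\cdot\theta)z-Nz^2/2}\,dz.$$
Here $Q_N$ is a polynomial of degree $d-1$ whose coefficients grow polynomially in $N$.

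Fix a small $\eta>0$. The region $|z|\ge\eta$ contributes $O(e^{-cN})$. On $[-\eta,\eta]$ the integrand is analytic, and we deform the contour to $z+i(\eta-|z|)/2$. Since $\xi\cdot\theta$ is close to $1$, the exponent has real part at most $-cN$ along this contour. ∎

**Uniqueness.** Let $\nu$ be the difference of two solutions. After subtracting an affine function from $f_\nu$, we obtain a function $u$ on $\mathbb R^d$ that vanishes on $\Omega$. Choose a compact convex set $K\subset\Omega$ that meets $H_w$ for every $w\in E$.

Suppose $u\ne0$. Let $x_0\in\operatorname{supp}u$ and $y\in K$ realize the distance between these sets. By (H), $(x_0,x_0-y)\in WF_A(u)$. However, the hyperplane through $x_0$ with normal $x_0-y$ misses $K$, which contradicts Lemma 11(1).

Thus $f_\nu$ is affine on $\mathbb R^d$, and the proof of Theorem 2(1) applies to arbitrarily large balls centered at the origin. For every polynomial $Y$, the image of $\omega^{-1}Y(\theta)\nu$ under $t$ has a polynomial density and compact support. It is therefore zero, and hence $\nu=0$.

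**Nowhere density.** Suppose that $E$ has an interior point $w_0=(\theta_0,t_0)$. Near this point $\mathcal R[r]=\pm\lambda\omega''$, which is analytic in $t$.

Since $d\ge2$, the hyperplane $H_{w_0}$ contains a point $x_0\in\partial\Omega$. Let $n$ be the outer normal of a supporting hyperplane at $x_0$. It is not parallel to $\theta_0$, because $H_{w_0}$ meets $\Omega$. Lemma 11(2) and (K) give
$$(x_0,\theta_0+\beta n)\notin WF_A(r)\qquad\text{for all }\beta\in\mathbb R.$$

As $\beta\to\infty$, the hyperplane through $x_0$ with normal $\xi=\theta_0+\beta n$ tends to the supporting hyperplane, whose parameters lie outside $Z$. Since $E$ is compact, Lemma 11(1) gives $(x_0,\xi)\notin WF_A(f_\mu)$ for large $\beta$.

Wave front sets are closed, so both exclusions persist at $(x,\xi)$ for $x\in\Omega$ near $x_0$. On $\Omega$ we have $f=r+f_\mu$ up to an affine function. Hence $f$ is not fully nonanalytic.

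**The perturbation.** Let $(\theta_k)$ be dense in $\mathbb S^{d-1}$, let $N_k=k!$, and put
$$h(x)=\sum_{k\ge2}e^{-\sqrt{N_k}}\cos(N_k\theta_k\cdot x).$$
This function is smooth, and uniformly in $x$,
$$|T_{N_k}h(x,\theta_k)|=(2\pi/N_k)^{d/2}\Big(\tfrac12e^{-\sqrt{N_k}}+O(e^{-N_k/8})\Big).$$
Thus $h$ is fully nonanalytic.

Take a countable base of open sets in $\Omega\times\mathbb S^{d-1}$. A given basic set can be disjoint from $WF_A(f+\alpha h)$ for at most one $\alpha$, since otherwise it would be disjoint from $WF_A(h)$. This proves the last assertion. ∎

## Appendix D. Proof of Theorem 6

We first bound the Gram matrix of separated neurons from below. Spectral estimates of this kind appear in [10].

**Lemma 12.** *For each compact $E\subset Z$ there is $c_E>0$ with the following property. If $0<\delta\le1$ and $w_1,\dots,w_n\in E$ satisfy $\|w_i\pm w_j\|\ge\delta$ for $i\ne j$, then*
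$$\Big\|\sum_i\alpha_i\sigma_{w_i}\Big\|_2\ge c_E\,\delta^{3/2}\|\alpha\|_{\ell_2}.$$

*Proof.* We may replace $\sigma_{w_i}$ by $\sigma_i=\sigma(\theta_i\cdot x-t_i)$. Choose $0\le\chi\in C_c^\infty(\Omega)$ with $\int_{H_w}\chi\ge1$ for all $w\in E$. Let $\psi$ be the $(d+1)$st derivative of a function in $C_c^\infty(-1,1)$, chosen with $\psi(0)=1$. Put $R=A/\delta$, where $A$ is a large constant, and define
$$\varphi_i=\partial_{\theta_i}^2\big[\chi(x)\psi(R(\theta_i\cdot x-t_i))\big]\in\mathcal D.$$
Then $\|\varphi_i\|_2^2\le CR^3$, and
$$M_{ij}:=\langle\varphi_i,\sigma_j\rangle=(\theta_i\cdot\theta_j)^2\int_{H_{w_j}}\chi(x)\,\psi(R(\theta_i\cdot x-t_i)).$$
In particular, $M_{ii}\ge1$.

For $i\ne j$ put $\Delta_{ij}=\min\|w_i\pm w_j\|$. We claim that
$$|M_{ij}|+R^{-3}|\langle\varphi_i,\varphi_j\rangle|\le C(R\Delta_{ij})^{-d-1}.\tag{6}$$
Both terms vanish unless the $1/R$-neighborhoods of the two hyperplanes meet in $\Omega$. If they meet, then $\Delta_{ij}\le C(\sin\angle(\theta_i,\theta_j)+1/R)$. For large $A$, there is consequently a unit vector $e\perp\theta_j$ with $|e\cdot\theta_i|\ge c\Delta_{ij}$.

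Integrate by parts $d+1$ times along $e$, taking antiderivatives of the factor that depends on $\theta_i\cdot x$. The derivatives fall only on cutoffs, and each step gains a factor $C(R\Delta_{ij})^{-1}$. For the second term, note also that $\varphi_i$ and $\varphi_j$ each contribute a factor of at most $R^2$, and that the slab supporting $\varphi_j$ has volume $O(1/R)$. This proves (6).

By separation in the $d$-dimensional sphere, the sum of the right side of (6) over $j\ne i$ is at most $CA^{-d-1}$. For large $A$, Schur's test gives
$$\alpha^\top M\alpha\ge\tfrac12\|\alpha\|_{\ell_2}^2,\qquad\Big\|\sum_i\alpha_i\varphi_i\Big\|_2\le CR^{3/2}\|\alpha\|_{\ell_2}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

We now prove Theorem 6. Put $k=s+d/2$. The hypothesis persists when $k$ increases, so it suffices to prove the bound $k-3/2$ for $k>3/2$. Project all functions onto $L$. The Cameron–Martin space of the projected field contains $H^k\cap L$, and the inclusion is continuous by the closed graph theorem.

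*Step 1: spectral projections.* The embedding $H^k\cap L\subset L$ is compact and dense. Hence $L$ has an orthonormal basis $(e_i)$ that is also an orthogonal basis of $H^k\cap L$. Let $\Pi_N$ be the projection onto the span of the finitely many $e_i$ with $\|e_i\|_{H^k}\le N^k$. Then
$$\|\Pi_Nv\|_{H^k}\le\min\{\|v\|_{H^k},N^k\|v\|_2\},\qquad\|v-\Pi_Nv\|_2\le\min\{\|v\|_2,N^{-k}\|v\|_{H^k}\}.$$

Let $N\ge2$ be dyadic. Mollify $\sigma$ at scale $1/N$ with an even compactly supported kernel. For $w\in Z$, this changes $\sigma_w$ by $O(N^{-3/2})$ in $L_2$. The mollified neuron has $H^k$-norm $O(N^{k-3/2})$. Indeed, the differences between successive dyadic scales have profiles $M^{-1}\phi(M\,\cdot)$ with a fixed $\phi\in C_c^\infty$, and their norms $O(M^{k-3/2})$ sum geometrically. Therefore
$$\|\Pi_N\sigma_w\|_{H^k}\le CN^{k-3/2},\qquad\|\sigma_w-\Pi_N\sigma_w\|_2\le CN^{-3/2}.\tag{7}$$

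*Step 2: degrees of freedom.* The fitted function $P(f)=f_{\mu_{f,\lambda}}$ is given by a proximal map on $L$. Thus $P$ is $1$-Lipschitz, and it is the gradient of the convex function
$$\Psi(f)=\max_\mu\Big[\langle f,f_\mu\rangle-\tfrac12\|f_\mu\|_2^2-\lambda\|\mu\|\Big].$$

To each Cameron–Martin vector $e$ corresponds a Gaussian variable $\hat e$. It depends linearly on $e$, and its standard deviation is the Cameron–Martin norm of $e$. For Lipschitz $F$, the derivative $\partial_eF(f)$ exists almost surely, and $\mathbb E\,\partial_eF(f)=\mathbb E[F(f)\hat e]$ by [3, Ch. 5].

With sums over the basis vectors in the range of $\Pi_N$, define
$$D_N=\sum_i\partial_{e_i}\langle P(f),e_i\rangle\ge0,\qquad X_w=\sum_i\langle\sigma_w,e_i\rangle\,\hat e_i.$$
Since $\|\mu_{f,\lambda}\|\le\|f\|_2^2/(2\lambda)$, we obtain
$$\mathbb ED_N=\mathbb E\int X_w\,d\mu_{f,\lambda}(w)\le\frac1{2\lambda}\,\mathbb E\Big[\|f\|_2^2\sup_w|X_w|\Big].$$

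By (7), $X_w$ has standard deviation $O(N^{k-3/2})$. Its increments have standard deviation $O(N^k\|w-w'\|)$. Dudley's entropy bound and Gaussian concentration give
$$\Big(\mathbb E\sup_w|X_w|^2\Big)^{1/2}\le CN^{k-3/2}\sqrt{\log N}.$$
All moments of $\|f\|_2$ are finite, so $\mathbb ED_N$ satisfies a bound of the same order. By Markov's inequality and the Borel–Cantelli lemma, almost surely
$$D_N\le N^{k-3/2}\log^2N\qquad\text{for all large dyadic }N.\tag{8}$$

*Step 3: active neurons contribute degrees of freedom.* Fix a realization for which (8) holds and all the derivatives above exist. Write $\mu=\mu_{f,\lambda}$. For a bounded even Borel function $\psi$, put $v=f_{\psi\mu}$. By (5), $\langle r,v\rangle=\lambda\int\psi\,d|\mu|$. Testing the definition of $\Psi(f+\beta e_i)$ with $(1+\beta\psi)\mu$ gives, for small $\beta$,
$$\Psi(f+\beta e_i)\ge\Psi(f)+\beta\langle P(f),e_i\rangle+\beta^2\Big(\langle e_i,v\rangle-\tfrac12\|v\|_2^2\Big).$$
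Hence $\partial_{e_i}\langle P(f),e_i\rangle\ge2\langle e_i,v\rangle-\|v\|_2^2$.

Let $V$ be the closure of the linear space of these functions $v$, and let $P_V$ be the orthogonal projection onto it. Taking normalized averages over shrinking neighborhoods shows that $\sigma_w\in V$ for every $w\in\operatorname{supp}\mu$. Maximizing over $v$ and summing over $i$, we find
$$D_N\ge\sum_i\|P_Ve_i\|_2^2=\operatorname{tr}(\Pi_NP_V).\tag{9}$$

*Step 4: counting.* Let $w_1,\dots,w_n$ be a maximal subset of $\operatorname{supp}\mu$ with $\|w_i\pm w_j\|\ge\delta$ for $i\ne j$. By Lemma 12, the map $S\alpha=\sum\alpha_i\sigma_{w_i}$ is injective, and its inverse on its range has norm at most $c_E^{-1}\delta^{-3/2}$. For an orthonormal basis $v_1,\dots,v_n$ of that range, (7) gives
$$\sum_j\|v_j-\Pi_Nv_j\|_2^2\le\|(I-\Pi_N)S\|_{HS}^2\,\|S^{-1}\|^2\le\frac{Cn}{c_E^2(N\delta)^3}.$$
Choose a dyadic $N$ comparable to $1/\delta$ for which the right side is at most $n/2$. Then (9) gives $n\le2D_N$, and (8) gives
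$$n=O\big(\delta^{-(k-3/2)}\log^2(1/\delta)\big)\qquad\text{as }\delta\to0.$$
The $2n$ balls of radius $\delta$ centered at $\pm w_i$ cover the support. Its upper box dimension is therefore at most $k-3/2=s+(d-3)/2$. ∎
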